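# The Shape of the Regularizer Changes the Complexity of Non-Convex Uniformly Concave Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structured saddle point problems that are non-convex in the primal variable and uniformly concave in the dual variable. The uniform concavity, of degree $q$, comes from a known regularizer $h$. The coupling function has $\nu$-Hölder-continuous derivatives of order $p$, with $q=p+\nu>2$. We ask whether the degree of $h$ determines how the number of oracle calls grows with the accuracy $\varepsilon$, and we show that it does not. If $h$ is the sum of the $q$-th powers of the norms of $B$ blocks, the optimal complexity of finding an $\varepsilon$-stationary point is $\widetilde\Theta(\varepsilon^{-2(1-\tau^{B+1})})$, where $\tau=\frac{q-2}{2(q-1)}$. For the worst regularizer of degree $q$ it is $\widetilde\Theta(\varepsilon^{-2})$. For example, with a Lipschitz Hessian the exponent is $15/8$ for $\|y\|^3$ and $63/32$ for $\|y^1\|^3+\|y^2\|^3$. One deterministic method attains all these bounds. The lower bounds hold for randomized methods in polylogarithmic dimension.

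**Keywords:** saddle point problem, non-convex optimization, uniformly convex function, higher-order method, lower complexity bound.

## 1. Introduction

Robust and adversarial learning lead to saddle point problems that are non-convex in the primal variable and concave in the dual one. The cost of finding an $\varepsilon$-stationary point depends on how much curvature the dual problem has, and the two extreme cases are now well understood.

For merely concave problems, with stationarity measured by the Moreau envelope, the first-order complexity is of order $\varepsilon^{-3}$ [2, 3]. A Lipschitz Hessian and a second-order oracle reduce it to $\varepsilon^{-18/7}$ [4]. For strongly concave problems, second-order methods need only $\widetilde{\mathcal O}(\varepsilon^{-3/2})$ calls [5], and the dependence on the condition number was studied in [6, 7]. This is the same power of $\varepsilon$ as in non-convex minimization, where smoothness of order $q=p+\nu$ gives $\varepsilon^{-q/(q-1)}$ [8]. Throughout, a tilde hides powers of $\ln(1/\varepsilon)$.

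Alkousa, Gasnikov, Dvurechensky, Sadiev and Razouk [1] introduced an intermediate setting, in which the curvature is supplied by a uniformly convex regularizer $h$ of degree $q$. Their main theorem concerns the case $q=p+\nu$. It combines gradient steps in the primal variable with higher-order steps in the dual variable. When the gradient is Lipschitz, it gives $\widetilde{\mathcal O}(\varepsilon^{-q})$ calls to bring the norm of a gradient mapping below $\varepsilon$. Related first-order bounds under a Kurdyka–Łojasiewicz condition appear in [9]. The proximal point scheme, used as in [2], improves $\varepsilon^{-q}$ to $\varepsilon^{-2}$; we include this argument below. We know of no earlier bound below $\varepsilon^{-2}$ for $q>2$, even for $h(y)=\|y\|^q$.

In these bounds the regularizer enters only through its degree and its constant of uniform convexity, as it does in the tight rates for convex minimization [10, 11, 12]. This suggests the following question. *Is the standard regularizer $\|y\|^q$ as hard as any other regularizer of degree $q$?*

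We show that it is polynomially easier, and we find the whole hierarchy of exponents for sums of $B$ such terms:

| | minimization [8] | $B=1$ | $B=2$ | $B=3$ | arbitrary $h$ |
|---|---|---|---|---|---|
| $q=3$ | $3/2$ | $15/8$ | $63/32$ | $255/128$ | $2$ |
| $q=4$ | $4/3$ | $16/9$ | $52/27$ | $160/81$ | $2$ |

Splitting one block into two changes the values of $h$, and its constant of uniform convexity, by bounded factors. It nevertheless changes the exponent. Informally, a block of norm $R$ has curvature $R^{q-2}$ in *all* its directions, so a hard instance can use it at only one level of curvature. Each further block provides one further level.

Several ingredients come from earlier work. The inner solver is a hybrid proximal extragradient method [13, 14]. The outer method restricts step lengths in the spirit of Ekeland's principle [15]. The lower bound hides a chain of random vectors as in [16], and transfers a hard function from dual to primal variables by a quadratic coupling as in [6]. Recursive hard instances of a different kind are used for minimization in fixed dimension in [17]. The new ingredients are a covering argument for the values of the iterates and a hard function organized as a binary counter.

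Section 2 states the problem and the auxiliary facts. Section 3 presents the method and its complexity. Section 4 proves the matching lower bounds.

## 2. Preliminaries and Problem Statement

### Problem formulation and assumptions

Fix an integer $p\ge2$ and $\nu\in(0,1]$, and put $q=p+\nu$. As in [1], consider
$$
\min_{x\in\mathcal X}\max_{y\in\mathbb R^{n_y}}\{S(x,y):=F(x,y)-h(y)+r(x)\},
$$
where $\mathcal X\subset\mathbb R^{n_x}$ is compact and convex, and $r:\mathcal X\to\mathbb R$ is convex and lower semicontinuous. Norms are Euclidean, and $z=(x,y)$. Write
$$
g(x)=\max_y\{F(x,y)-h(y)\},\qquad \Phi=g+r,\qquad z^*(x)=(x,y^*(x)),
$$
where $y^*(x)$ is the maximizer.

**Assumption 1.** The function $F$ is defined on the whole space, is concave in $y$, and satisfies
$$
\|\nabla F(z)-\nabla F(z')\|\le L_1\|z-z'\|,\qquad \|\nabla^pF(z)-\nabla^pF(z')\|\le L\|z-z'\|^\nu .
$$

**Assumption 2.** The function $h$ is differentiable, and
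$$
D_h(y,y'):=h(y)-h(y')-\langle\nabla h(y'),y-y'\rangle\ge\frac{\sigma_q}{q}\|y-y'\|^q .
$$

**Assumption 3.** We have $\operatorname{diam}\mathcal X\le D_0$. The starting point $z_0=(x_0,y_0)$ satisfies $x_0\in\mathcal X$, $\|y_0-y^*(x_0)\|\le D_0$ and $\Phi(x_0)-\min_{\mathcal X}\Phi\le\Delta$.

Unlike the assumptions of [1], Assumption 1 also covers mixed derivatives. An oracle call at $w$ returns the Taylor polynomial $T_w$ of $F$ of order $p$. The objects $h,r,\mathcal X$ and the constants are known. We count only oracle calls, so computations with known functions are free.

**Definition 1.** A point $x\in\mathcal X$ is *$\varepsilon$-stationary* if $\|\mathcal G(x)\|\le\varepsilon$, where
$$
\mathcal G(x)=x-\operatorname{prox}_{r+I_{\mathcal X}}(x-\nabla g(x))
$$
and $I_{\mathcal X}$ is the indicator function of $\mathcal X$.

**Definition 2.** Fix $\sigma>0$. The class $\mathcal P_\infty$ consists of all problems, in all dimensions, that satisfy Assumptions 1–3 with $\sigma_q=\sigma$. For an integer $B\ge1$, the class $\mathcal P_B$ consists of the problems that satisfy Assumptions 1 and 3 with
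$$
y=(y^1,\dots,y^B),\qquad h(y)=\frac\sigma q\sum_{b=1}^B\|y^b\|^q .
$$

Below, $c,C>0$ depend only on $q,L,L_1,\sigma,D_0,\Delta$ and $B$. The symbol $\Lambda$ denotes a factor of the form $C\ln^C(1/\varepsilon)$. All three may change from line to line, and $\varepsilon$ is sufficiently small in terms of the same parameters.

Both the upper and the lower bound use the radii
$$
R_0=\varepsilon^{1/(q-1)},\qquad R_b=R_0R_{b-1}^{\tau},\qquad \tau=\frac{q-2}{2(q-1)} .
$$
They decrease to $R_\infty=\varepsilon^{2/q}$. With the convention $\tau^\infty=0$, they satisfy
$$
R_b^{q-1}=\varepsilon R_{b-1}^{(q-2)/2},\qquad R_b^q=\varepsilon^{2(1-\tau^{b+1})}. \tag{1}
$$

### Auxiliary statements

By [1, Lemma 1] and its proof, $\nabla g(x)=\nabla_xF(z^*(x))$, and on $\mathcal X$
$$
\|y^*(x)-y^*(x')\|+\|\nabla g(x)-\nabla g(x')\|\le C\|x-x'\|^{1/(q-1)}. \tag{2}
$$
In particular, all points $y^*(x)$ lie in a known closed ball $\mathcal Y_0$ of radius $C$ around $y_0$. Taylor's formula gives
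$$
|F(z)-T_w(z)|\le L\|z-w\|^q,\qquad \|\nabla F(z)-\nabla T_w(z)\|\le L\|z-w\|^{q-1}. \tag{3}
$$
Linearizing the concave function $F(x,\cdot)$, first at $y^*(x)$ and then at $y$, gives
$$
D_h(y,y^*(x))\le\Phi(x)-S(x,y)\le\sigma_q^{-1/(q-1)}\|\nabla_yS(x,y)\|^{q/(q-1)}. \tag{4}
$$

We also use the map $V(a)=\|a\|^{(q-2)/2}a$, familiar from the theory of the $q$-Laplacian [18]. Let $M=\max\{\|a\|,\|a'\|\}$, and let $D$ be the Bregman divergence of $\|\cdot\|^q/q$. Then
$$
\tfrac14M^{q-2}\|a-a'\|^2\le\|V(a)-V(a')\|^2\le\tfrac{q^2}4M^{q-2}\|a-a'\|^2\le CD(a,a'). \tag{5}
$$
The first inequality follows from
$$
\langle V(a)-V(a'),a-a'\rangle\ge\tfrac12\big(\|a\|^{(q-2)/2}+\|a'\|^{(q-2)/2}\big)\|a-a'\|^2 .
$$
The second is the mean value inequality. For the third, the Hessian of $\|\cdot\|^q/q$ is at least $\|\cdot\|^{q-2}I$, and the norm is at least $M/2$ on a quarter of the segment $[a,a']$. By (5), the problems in $\mathcal P_B$ satisfy Assumption 2 with $\sigma_q=c$.

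**Lemma 1.** *For a problem in $\mathcal P_B$ with $B<\infty$, let $x,x'\in\mathcal X$, $\bar x=(x+x')/2$, $y=y^*(x)$ and $y'=y^*(x')$. Then*
$$
\sum_b\|V(y^b)-V(y'^b)\|^2\le C\Big(\Phi(x)+\Phi(x')-2\Phi(\bar x)+\frac{L_1}4\|x-x'\|^2\Big).
$$

**Proof.** Put $\bar y=y^*(\bar x)$. The function $S(\cdot,\bar y)+\frac{L_1}2\|\cdot\|^2$ is convex, so
$$
2\Phi(\bar x)\le S(x,\bar y)+S(x',\bar y)+\tfrac{L_1}4\|x-x'\|^2 .
$$
By (4), the bracket in the statement is therefore at least $D_h(\bar y,y)+D_h(\bar y,y')$. Now apply (5) and the triangle inequality. ∎

Next we obtain an upper model of $\Phi$ from a single oracle call. With $z=(x,y)$, define
$$
\begin{aligned}
U_w(x)=r(x)+\min_{y\in\mathcal Y_0}\Big\{&T_w(z)-h(y)+L\|z-w\|^q\\
&+\sigma_q^{-\frac1{q-1}}\big(\|\nabla_yT_w(z)-\nabla h(y)\|+L\|z-w\|^{q-1}\big)^{\frac q{q-1}}\Big\}.
\end{aligned}
$$

**Lemma 2.** *The function $U_w$ is lower semicontinuous, and*
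$$
\Phi(x)\le U_w(x)\le\Phi(x)+C\|z^*(x)-w\|^q\qquad\text{for all }x\in\mathcal X .
$$

**Proof.** The expression in braces is continuous and $\mathcal Y_0$ is compact, so $U_w-r$ is continuous. The left inequality follows from (3) and (4). For the right one, take $y=y^*(x)$, where $\nabla_yF=\nabla h$, and use (3). ∎

## 3. Algorithms and the Proposed Approach

### Algorithm for the inner problems

One routine will compute both best responses and proximal points. Let $\mathcal X'\subseteq\mathcal X$ be closed and convex, let $\bar x\in\mathcal X'$, and put
$$
x^+=\arg\min_{x\in\mathcal X'}\{\Phi(x)+L_1\|x-\bar x\|^2\},\qquad z^+=z^*(x^+).
$$
The operator
$$
\mathcal A(z)=\big(\nabla_xF(z)+2L_1(x-\bar x)+\partial(r+I_{\mathcal X'})(x),\ \nabla h(y)-\nabla_yF(z)\big)
$$
is maximal monotone, and $0\in\mathcal A(z^+)$. Let $\mathcal A_z$ denote the same operator with $F$ replaced by $T_z$.

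**Algorithm 1** (one step, given $z$ and $R\ge\|z-z^+\|$).

1. Put $\lambda=1/(8LR^{q-2})$ and call the oracle at $z$.
2. Find $w$ and $\tilde a\in\mathcal A_z(w)$ with $\|w-z\|\le R$ and $\|\lambda\tilde a+w-z\|\le\frac18\|w-z\|$.
3. Call the oracle at $w$. Replace $\nabla T_z(w)$ by $\nabla F(w)$ in $\tilde a$ to obtain $a\in\mathcal A(w)$.
4. Return $z'=z-\lambda a$.

**Lemma 3.** *For $\eta\in(0,1/2)$, at most $C\ln(1/\eta)$ oracle calls suffice to find a point $w$ and a point $\hat x\in\mathcal X'$ with*
$$
\|w-z^+\|\le\eta,\qquad\|\hat x-x^+\|\le\eta,\qquad\Phi(\hat x)\le\Phi(x^+)+\eta .
$$

**Proof.** Start from $z_0$ with $R=C$. Step 2 is feasible: the resolvent $w=(I+\lambda\mathcal A)^{-1}z$ satisfies $\|w-z\|\le\|z-z^+\|$, and (3) then gives the second condition. By (3) again, $\|\lambda a+w-z\|\le\frac14\|w-z\|$.

Since $\|w-z^+\|\le2R\le C$, we have
$$
\langle a,w-z^+\rangle\ge L_1\|w_x-x^+\|^2+\frac{2\sigma_q}q\|w_y-y^*(x^+)\|^q\ge c\|w-z^+\|^q .
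$$
Hence
$$
\begin{aligned}
\|z'-z^+\|^2-\|z-z^+\|^2&=\|\lambda a+w-z\|^2-\|w-z\|^2-2\lambda\langle a,w-z^+\rangle\\
&\le-\tfrac{15}{16}\|w-z\|^2-cR^{2-q}\|w-z^+\|^q .
\end{aligned}
$$
So the distance to $z^+$ never increases. If it is at least $R/2$, one of the last two norms is at least $R/4$, and the squared distance drops by $cR^2$. Thus $R$ can be halved after every $C$ steps.

Let $w$ now denote an iterate within $\eta'=c\eta$ of $z^+$. Choose $\hat x$ to minimize $\langle\nabla_xF(w),x\rangle+r(x)$ over $\{x\in\mathcal X':\|x-w_x\|\le\eta'\}$. This set contains $x^+$. Hence $\|\hat x-x^+\|\le2\eta'$, and by (2)
$$
\Phi(\hat x)-\Phi(x^+)\le2\eta'\max_{x\in[x^+,\hat x]}\|\nabla g(x)-\nabla_xF(w)\|\le C\eta'. \qquad∎
$$

### Algorithm for the outer minimization problem

Put
$$
\eta=\varepsilon^{q+1},\qquad\alpha=\frac\varepsilon{4L_1},\qquad\delta_0=\frac{L_1\alpha^2}{10},\qquad
\omega(\delta)=\alpha\frac\delta{\delta_0}\Big(1+\ln\frac\delta{\delta_0}\Big)\quad(\delta\ge\delta_0).
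$$
For $x\in\mathcal X$, Lemma 3 with $\mathcal X'=\{x\}$ gives a point $w(x)$ within $\eta$ of $z^*(x)$. Set $v(x)=U_{w(x)}(x)$. By Lemma 2,
$$
\Phi(x)\le v(x)\le\Phi(x)+\eta .
$$

**Algorithm 2.** For $t=0,1,\dots$, with $v_t=v(x_t)$:

1. Compute $\hat x$ by Lemma 3, with $\bar x=x_t$ and $\mathcal X'=\{x\in\mathcal X:\|x-x_t\|\le\alpha\}$. If $\|\hat x-x_t\|\le\alpha/2$, return $\hat x$.
2. Among the pairs $(x,\delta)\in\mathcal X\times[\delta_0,\infty)$ that satisfy
$$
U_{w(x_t)}(x)+\eta\le v_t-\delta,\qquad\|x-x_t\|\le\omega(\delta), \tag{6}
$$
choose one with the largest $\delta$. Let $x'$ be whichever of $x,\hat x$ has the smaller value of $v$. If no pair satisfies (6), let $x'=\hat x$.
3. While $v_t-v\big(\frac{x_t+x'}2\big)\ge2(v_t-v(x'))$, replace $x'$ by $\frac{x_t+x'}2$.
4. Set $x_{t+1}=x'$.

**Lemma 4.** *The returned point is $\varepsilon$-stationary, and each iteration uses at most $\Lambda$ oracle calls. Every completed iteration satisfies*
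$$
v_t-v_{t+1}\ge\delta_0,\qquad\|x_{t+1}-x_t\|\le\omega(v_t-v_{t+1}). \tag{7}
$$
*Moreover, $v_t-v_{t+1}\ge\delta$ for every pair $(x,\delta)$ that satisfies (6).*

**Proof.** If the method stops, then $\|x^+-x_t\|<\alpha$, so the ball constraint is inactive at $x^+$. The optimality condition and the nonexpansiveness of the proximal map give $\|\mathcal G(x^+)\|\le2L_1\alpha=\varepsilon/2$. By (2),
$$
\|\mathcal G(\hat x)\|\le\varepsilon/2+C\eta^{1/(q-1)}\le\varepsilon .
$$

Otherwise $\|x^+-x_t\|\ge\alpha/3$, and so $v_t-v(\hat x)\ge L_1\alpha^2/9-2\eta\ge\delta_0$. Since $\omega\ge\alpha$, the candidate $\hat x$ satisfies (7). A pair satisfying (6) has $v(x)\le v_t-\delta$, so that candidate satisfies (7) too. Step 3 shortens the step and enlarges the decrease, which preserves all the claimed inequalities.

Each pass through Step 3 at least doubles the decrease, and the decrease cannot exceed $\Delta+1$. So there are at most $\Lambda$ passes. ∎

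### Complexity of the proposed approach

The next lemma records the two properties of the iterates $z_t=(x_t,y_t):=z^*(x_t)$ that we need. From here on, $z_0$ is also understood in this sense.

**Lemma 5.** *For a problem in $\mathcal P_B$ with $B<\infty$,*
$$
\min\{v_t-v_i,\ v_i-v_{t'}\}\le\Lambda\|z_t-z_{t'}\|^q\qquad(t<i<t'), \tag{8}
$$
$$
\|x_t-x_{t'}\|+\sum_b\|V(y_t^b)-V(y_{t'}^b)\|\le\Lambda\,\frac{v_t-v_{t'}}\varepsilon\qquad(t<t'). \tag{9}
$$

**Proof.** For $\delta_1,\delta_2\ge\delta_0$ and $m=\min\{\delta_1,\delta_2\}$, direct computation gives
$$
\omega(\delta_1+\delta_2)-\omega(\delta_1)-\omega(\delta_2)\ge\frac\alpha{\delta_0}\,m\ln2 .
$$
In particular, $\omega$ is superadditive. Also $\omega'\le\alpha\Lambda_0/\delta_0$ on $[\delta_0,\Delta+1]$, where $\Lambda_0=2+\ln((\Delta+1)/\delta_0)$.

Take $\delta_1=v_t-v_i$, $\delta_2=v_i-v_{t'}$ and $\delta=\delta_1+\delta_2-m/(2\Lambda_0)$. By (7),
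$$
\|x_t-x_{t'}\|\le\omega(\delta_1)+\omega(\delta_2)\le\omega(\delta).
$$
On the other hand, $\delta>\delta_1\ge v_t-v_{t+1}$. By Lemma 4, the pair $(x_{t'},\delta)$ must violate the first inequality in (6). Together with Lemma 2, this yields
$$
\frac m{2\Lambda_0}<U_{w(x_t)}(x_{t'})+\eta-v_{t'}\le\eta+C(\|z_t-z_{t'}\|+\eta)^q .
$$
Since $m\ge\delta_0\ge c\varepsilon^2$, the terms with $\eta$ can be absorbed into the left side. This proves (8).

It suffices to prove (9) for $t'=t+1$. Put $\delta=v_t-v_{t+1}$. Then $\|x_t-x_{t+1}\|\le\omega(\delta)\le\Lambda\delta/\varepsilon$. The exit condition of Step 3 gives
$$
\Phi(x_t)+\Phi(x_{t+1})-2\Phi\Big(\frac{x_t+x_{t+1}}2\Big)\le3\delta+2\eta\le C(\delta/\varepsilon)^2 .
$$
Lemma 1 completes the proof. ∎

**Theorem 1.** *For every $B\in\{1,2,\dots,\infty\}$ and every problem in $\mathcal P_B$, Algorithm 2 returns an $\varepsilon$-stationary point after $\widetilde{\mathcal O}(\varepsilon^{-2(1-\tau^{B+1})})$ oracle calls.*

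**Proof.** By (7), there are at most $C\varepsilon^{-2}$ iterations. This settles $B=\infty$. For $B<\infty$, we show that there are at most $\Lambda R_B^{-q}$.

*Step 1: grouping the iterates.* Label block $b$ of $y_t$ by the smallest number $n_b\in\{1,\frac12,\frac14,\dots\}$ that is at least $\min\{1,\max\{\|y_t^b\|,\varepsilon\}\}$. There are at most $\Lambda$ label vectors, so it suffices to count the iterates that have one fixed label vector. Renumber the blocks so that
$$
n_0:=1\ge n_1\ge\dots\ge n_B>n_{B+1}:=0,
$$
and put $\rho_b=R_0n_b^\tau$. Thus $\rho_b^{q-1}=\varepsilon n_b^{(q-2)/2}$.

Any two of these iterates satisfy
$$
\|y_t^b-y_{t'}^b\|\le\Lambda|v_t-v_{t'}|/\rho_b^{q-1}.
$$
If $n_b\ge2\varepsilon$, this follows from (5) and (9), because $\|y_t^b\|\ge n_b/2$. If $n_b<2\varepsilon$, it follows from $|v_t-v_{t'}|\ge c\varepsilon^2$. We also have $\|y_t^b-y_{t'}^b\|\le2n_b$ when $n_b<1$. Using the first bound for blocks $1,\dots,b$ and the second for the others, we get
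$$
\|z_t-z_{t'}\|\le\Lambda\Big(\frac{|v_t-v_{t'}|}{\rho_b^{q-1}}+n_{b+1}\Big)\qquad\text{if }0\le b\le B\text{ and }n_{b+1}<1. \tag{10}
$$

Let $N(l)$ be the least number of intervals of length $l$ that cover the values $v_t$ of these iterates. We have $N(l')\le\lceil l/l'\rceil N(l)$. For $0\le l<\delta_0$, the number $N(l)$ equals the number of iterates.

*Step 2: contraction.* We claim that
$$
N(n_{b+1}^q)\le\Lambda N(\rho_b^q),\qquad0\le b\le B. \tag{11}
$$
This is trivial if $n_{b+1}\ge\rho_b$. Otherwise (10) applies. Consider the values that lie in one interval of length $s\rho_b^q$, and apply (8) with $t,t'$ the first and last of their indices. By (10), each value is within $A\max\{s^q\rho_b^q,n_{b+1}^q\}$ of $v_t$ or of $v_{t'}$, for a fixed $A$ with $2\le A\le\Lambda$. Therefore, for $s\le s_0:=A^{-1/(q-2)}$,
$$
N\big(\max\{s^2\rho_b^q,\ An_{b+1}^q\}\big)\le2N(s\rho_b^q).
$$
Start from $s=s_0$ and square $s$ until $s\rho_b^q\le An_{b+1}^q$ or $s\rho_b^q<\delta_0$. If this takes $j$ rounds, then $2^j\le C\ln(1/\varepsilon)$. Since $A$ and $1/s_0$ are at most $\Lambda$, (11) follows in both cases.

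*Step 3: induction over the blocks.* We show that $N(\rho_b^q)\le\Lambda R_b^{-q}$ for $0\le b\le B$. All values lie in an interval of length $\Delta+1$, so this holds whenever $\rho_b\ge R_b$. In particular it holds for $b=0$.

Assume it holds for some $b<B$. If $n_{b+1}\ge R_b$, then $\rho_{b+1}\ge R_{b+1}$ and we are done. Otherwise
$$
\frac{n_{b+1}}{\rho_{b+1}}=\frac{n_{b+1}^{1-\tau}}{R_0}\le\frac{R_b^{1-\tau}}{R_0}=\frac{R_b}{R_{b+1}},
$$
and (11) gives
$$
N(\rho_{b+1}^q)\le2(R_b/R_{b+1})^qN(n_{b+1}^q)\le\Lambda R_{b+1}^{-q}.
$$

Finally, (11) with $b=B$ gives $N(0)\le\Lambda R_B^{-q}$. The theorem follows from (1) and Lemma 4. ∎

## 4. Hard Instances and the Lower Bound

The chain of [16] stores each completed step in a separate coordinate, so the norm of the variable grows along the chain. In a dual block, this growth would increase the curvature of $h$. We therefore store the progress in a binary counter whose small registers are reused.

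### A smooth binary counter

Fix a smooth nonincreasing function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\pi(a)=\chi(\|a\|/2)\,a$ for $a\in\mathbb R^d$. This map is the identity on the ball of radius $2$, and $\|\pi\|\le4$. Its derivatives are bounded independently of $d$.

Take a complete binary tree with leaves at level $0$ and root at level $K$. The children of a node $e$ are $e0$ (left) and $e1$ (right). Each node has a unit vector $u_e\in\mathbb R^d$, called its *key*.

The variable $\xi$ consists of *registers* $\xi_{k,i}\in\mathbb R^d$, where $0\le k\le K$ and $i\in\{0,1\}$. A node $e$ of level $k$ reads the register $\xi_e=\xi_{k,1}$ if it is a right child, and $\xi_e=\xi_{k,0}$ otherwise. Define
$$
t_e=\langle u_e,\pi(\xi_e)\rangle,\qquad\phi_e=1-\chi(8t_e),\qquad\theta_e=1-\chi(4t_e).
$$
The switch $\phi_e$ rises from $0$ to $1$ as $t_e$ crosses $[\frac18,\frac14]$. The switch $\theta_e$ does so on $[\frac14,\frac12]$.

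Let $a_k=8(k+1)2^k$. For a leaf put $W_e=4+t_e$. For a node of level $k\ge1$ put
$$
W_e=2^k\big(\phi_e+(1-\phi_e)\theta_{e1}\big)(4+t_e)+2a_{k-1}\theta_e+(1-\theta_e)\big(W_{e0}+\theta_{e0}W_{e1}\big). \tag{12}
$$
By induction, $0\le W_e\le a_k$. Let $W=W_{\rm root}$.

Number the nodes $1,\dots,J$, where $J=2^{K+1}-1$, in post-order: the left subtree, then the right subtree, then the node itself. Let $W^{(j)}$ be the function obtained from $W$ by setting $u_i=0$ for all $i>j$.

**Lemma 6.**

*(a) We have $W=\sum_{k=0}^KW_{[k]}$, where $W_{[k]}$ depends only on the registers of levels at least $k-1$, and $\|\nabla^mW_{[k]}\|\le CK^{m+1}2^k$ for $0\le m\le p+1$.*

*(b) Suppose that all registers have norm at most $2$ and that $t_{\rm root}<\frac12$. Then there is a node $e$, of some level $k$, with $t_e<\frac12$ and $\nabla_{\xi_e}W=\kappa u_e$, where $\kappa\ge2^k$.*

*(c) If $t_i<\frac18$ at $\xi$ for all $i\ge j$, then $W=W^{(j)}$ in a neighbourhood of $\xi$.*

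**Proof.** Expanding (12) gives $W=\sum_eP_eE_e$. Here $E_e$ is the sum of the first two terms of (12), with $E_e=W_e$ for a leaf, and
$$
P_{\rm root}=1,\qquad Q_e=P_e(1-\theta_e),\qquad P_{e0}=Q_e,\qquad P_{e1}=Q_e\theta_{e0}.
$$

(a) Let $W_{[k]}$ be the sum of the terms of level $k$. At a fixed point $\xi$, put
$$
[f]=\sum_{m=0}^{p+1}\frac{\|\nabla^mf(\xi)\|}{m!\,K^m}.
$$
The Leibniz rule gives $[f_1f_2]\le[f_1][f_2]$. We also have $[\theta_e]\le\theta_e+C/K$ and $[1-\theta_e]\le1-\theta_e+C/K$. Thus
$$
[Q_{e0}]+[Q_{e1}]\le[Q_e]\big([1-\theta_{e0}]+[\theta_{e0}][1-\theta_{e1}]\big)\le(1+C/K)[Q_e].
$$
It follows that the sums of $[Q_e]$ and of $[P_e]$ over any level are at most $C$. Since $[E_e]\le CK2^k$, we obtain $[W_{[k]}]\le CK2^k$.

(b) Descend from the root. Stop at $e$ if it is a leaf, if $t_e\ge\frac14$, or if both children have $t\ge\frac12$. Otherwise move to $e0$ if $t_{e0}<\frac12$, and to $e1$ if not.

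At the final node, $t_e<\frac12$. Its proper ancestors have $\theta=0$, and the left siblings of nodes on the path have $\phi=\theta=1$. Hence $P_e=1$, and the coefficient of $4+t_e$ in $W$ is $2^k$.

Any other node that reads $\xi_e$ is a proper descendant of the sibling $f'$ of some proper ancestor $f$ of $e$. If $f'$ is a left sibling, then $\phi_{f'}=\theta_{f'}=1$, so $W_{f'}$ does not depend on the descendants of $f'$. If $f'$ is a right sibling, then $W_{f'}$ is multiplied by $\theta_f=0$. These switches read registers of higher levels. So, with the other registers fixed, $W$ depends on $\xi_e$ only through $t_e$.

Finally, $W$ is nondecreasing in $\phi_e$ and in $\theta_e$, because $W_{e0}+\theta_{e0}W_{e1}\le2a_{k-1}$ and all other coefficients are nonnegative. Both switches are nondecreasing in $t_e$. Therefore $\partial W/\partial t_e\ge2^k$.

(c) Near $\xi$, we have $\phi_i=\theta_i=0$ for $i\ge j$, both in $W$ and in $W^{(j)}$. A key $u_i$ with $i>j$ can then enter only through the factor $4+t_i$. The coefficient of this factor contains $\theta_{i-1}=0$. Indeed, if $i$ is an internal node, then $i-1$ is its right child. If $i$ is a leaf, then $i-1$ is the left sibling of a node on the path from the root to $i$, so $\theta_{i-1}$ is a factor of $P_i$. ∎

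### The saddle point problem

Fix $B\in\{1,2,\dots,\infty\}$. For a sufficiently small constant $c$, put
$$
K=\lfloor\log_2(cR_B^{-q})\rfloor,\qquad s_k=R_B2^{k/q}\le1,\qquad\gamma=K^{-(p+4)}.
$$
Call level $k$ *primal* if $s_k\ge R_0$, and *dual* otherwise. The level of the root is primal. Every level has variables $x_k=(x_{k,0},x_{k,1})\in\mathbb R^{2d}$. Dual levels also have variables $y_k=(y_{k,0},y_{k,1})\in\mathbb R^{2d}$. Define
$$
\Psi(x,y)=\gamma R_B^qW(\xi),\qquad
\xi_{k,i}=\begin{cases}x_{k,i}/s_k,&k\text{ primal},\\ y_{k,i}/s_k,&k\text{ dual}.\end{cases}
$$

For a direction $w$, let $w_j$ be its component in the variables that define the registers of level $j$. Let $\Psi_k$ be the part of $\Psi$ that comes from $W_{[k]}$. Lemma 6(a) gives
$$
|\nabla^m\Psi_k[w]^m|\le\frac C{K^2}\,s_k^q\Big(\sum_{j\ge k-1}\frac{\|w_j\|^2}{s_j^2}\Big)^{m/2},\qquad0\le m\le p+1 .
$$
In particular, $\|\nabla^p\Psi_k\|\le Cs_k^\nu/K^2$ and $\|\nabla^{p+1}\Psi_k\|\le Cs_k^{\nu-1}/K^2$. So $\nabla^p\Psi_k$ is $\nu$-Hölder with constant $C/K^2$. Summing over $k$, we find that $\nabla^p\Psi$ is $\nu$-Hölder with constant $C/K$, and that
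$$
0\le\Psi\le\frac CK,\qquad\|\nabla_{y_j}\Psi\|\le\frac CKs_j^{q-1},\qquad|\nabla^2\Psi[w]^2|\le\frac CK\sum_js_j^{q-2}\|w_j\|^2 . \tag{13}
$$

We now group the dual levels into blocks $y^b$, and give each block a scale $\bar s_b\le R_0$.

- If $B<\infty$, block $b\in\{1,\dots,B\}$ consists of the levels with $R_b\le s_k<R_{b-1}$, and $\bar s_b=R_{b-1}$.
- If $B=\infty$, each dual level $k$ is a block of its own, with scale $s_k$.

In both cases, (1) shows that a level $k$ in block $b$ satisfies
$$
s_k\le\bar s_b,\qquad s_k^{q-1}\ge\varepsilon\bar s_b^{(q-2)/2},\qquad s_k^{q/2}\ge\varepsilon . \tag{14}
$$
The numbers $s_k$ form a geometric progression. So on the set $\Omega=\{y:\|y_{k,i}\|\le2s_k\text{ for all }k,i\}$ we have $\|y^b\|\le C_1\bar s_b$, where $C_1$ depends only on $q$.

Next we define the regularizer $h$ and a minorant $\tilde h$. For $B<\infty$, take $h$ from Definition 2 and put
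$$
\tilde h(y)=\frac\sigma q\sum_b\|y^b\|^q\,\chi\Big(\frac{\|y^b\|}{C_1\bar s_b}\Big).
$$
The $p$-th derivative of $\|\cdot\|^q$ is $\nu$-Hölder with a constant that depends only on $q$ [19]. By the Leibniz rule and scaling, $\nabla^p\tilde h$ is $\nu$-Hölder with constant $C_*\sigma/2$, where $C_*$ depends only on $q$ and $B$.

For $B=\infty$, put
$$
h(y)=A_0\sum_b\int_0^{\|y^b\|}t\max\{t,C_1\bar s_b\}^{q-2}\,dt,\qquad
\tilde h(y)=\frac{A_0}2\sum_b(C_1\bar s_b)^{q-2}\|y^b\|^2 .
$$
Each integral is continuously differentiable in $y^b$, and its Hessian is at least $\|y^b\|^{q-2}I$ outside one sphere. As in (5), it is uniformly convex of degree $q$ with constant $c$. There are at most $K$ blocks, so $A_0=CK^{q/2-1}$ ensures Assumption 2 with $\sigma_q=\sigma$. In this case $\nabla^p\tilde h$ is constant.

In both cases $\tilde h\le h$, with equality on $\Omega$. Moreover, for some $A\le\Lambda$ and every dual direction $w$,
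$$
|\nabla^2\tilde h[w]^2|\le A\sum_b\bar s_b^{q-2}\|w^b\|^2 . \tag{15}
$$

Put $\beta=L_1/4$. For primal levels let $m_k=1$. For a dual level in block $b$, let $m_k=((A+1)\bar s_b^{q-2}/\beta)^{1/2}$. With $\ell_k=m_ks_k$, the hard problem is
$$
F(x,y)=\tilde h(y)-\frac\beta2\sum_{k\text{ dual}}\|x_k-m_ky_k\|^2-\Psi(x,y),\qquad
\mathcal X=\{x:\|x_{k,i}\|\le\ell_k\text{ for all }k,i\},
$$
with $r=0$ and starting point $0$.

**Lemma 7.** *If $B<\infty$, assume that $L\ge C_*\sigma$. For every choice of keys, this problem belongs to $\mathcal P_B$. Every $x\in\mathcal X$ with $t_{\rm root}<\frac12$ satisfies $\|\mathcal G(x)\|\ge\varepsilon/\Lambda$.*

**Proof.** By (13) and (15),
$$
\nabla^2_{yy}F[w]^2\le\Big(A-(A+1)+\frac CK\Big)\sum_b\bar s_b^{q-2}\|w^b\|^2\le0 .
$$
Since $\bar s_b\le R_0$, we have $A\bar s_b^{q-2}\to0$ as $\varepsilon\to0$, and hence $\|\nabla^2F\|\le\beta+o(1)\le L_1$. The Hölder constant of $\nabla^pF$ is at most $L/2+C/K\le L$. So Assumption 1 holds.

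Fix $x\in\mathcal X$, and let $\bar y$ maximize the strongly concave function $F(x,\cdot)-\tilde h$. Its optimality condition is
$$
\beta m_k(x_{k,i}-m_k\bar y_{k,i})=\nabla_{y_{k,i}}\Psi(x,\bar y). \tag{16}
$$
By (13) and (14), this implies
$$
\|\bar y_{k,i}/s_k-x_{k,i}/\ell_k\|\le C/K\le\tfrac18 . \tag{17}
$$
Thus $\bar y\in\Omega$. Since $\tilde h\le h$ with equality at $\bar y$, we conclude that $\bar y=y^*(x)$ and $g(x)=\max_y\{F(x,y)-\tilde h(y)\}$.

It follows that $-C/K\le g\le0$ on $\mathcal X$, where the left bound comes from taking $y_k=x_k/m_k$. Also $\|y^*(x)\|\le CR_0$, and $\operatorname{diam}\mathcal X\le Cs_K\le D_0$ by the choice of $K$. So Assumption 3 holds.

Let $\xi$ be the registers at $(x,\bar y)$. By (16), for primal and dual levels alike,
$$
\nabla_{x_{k,i}}g(x)=-\gamma R_B^q\,\nabla_{\xi_{k,i}}W(\xi)/\ell_k .
$$
Take the node $e$, of level $k$, given by Lemma 6(b), and let $x_e$ be the corresponding component of $x$. Then $-\nabla_{x_e}g=\zeta u_e$. By (14) and (17) for a dual level, and by $s_k\ge R_0$ for a primal level,
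$$
\zeta\ge\gamma s_k^{q-1}/m_k\ge\varepsilon/\Lambda,\qquad\ell_k\ge c\varepsilon,\qquad\langle u_e,x_e\rangle\le\tfrac58\ell_k .
$$

Let $\tilde x$ be the projection of $x_e+\zeta u_e$ onto the ball of radius $\ell_k$. Testing the projection inequality at the point $\ell_ku_e$ gives
$$
\zeta\,(\ell_k-\langle u_e,\tilde x\rangle)\le2\ell_k\|\tilde x-x_e\| .
$$
If $\|\tilde x-x_e\|\le\ell_k/8$, the left side is at least $\zeta\ell_k/4$. In either case,
$$
\|\mathcal G(x)\|\ge\|\tilde x-x_e\|\ge\tfrac18\min\{\ell_k,\zeta\}\ge\varepsilon/\Lambda. \qquad∎
$$

### The optimal complexity

**Theorem 2.** *Let $B\in\{1,2,\dots,\infty\}$. If $B<\infty$, assume that $L\ge C_*\sigma$, where $C_*=C_*(q,B)$. Then the optimal number of oracle calls for finding an $\varepsilon$-stationary point on the class $\mathcal P_B$ is*
$$
\widetilde\Theta\Big(\varepsilon^{-2\left(1-\tau^{B+1}\right)}\Big),\qquad\tau=\frac{q-2}{2(q-1)} .
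$$
*The upper bound is deterministic. The lower bound holds for randomized methods with success probability at least $1/2$, already for $r=0$ and $n_x,n_y=\mathcal O(\ln^2(1/\varepsilon))$.*

**Proof.** The upper bound is Theorem 1. For the lower bound, draw the keys independently and uniformly from the unit sphere. The known data $h,r,\mathcal X$ do not depend on them. For a fixed vector $a$ with $\|a\|\le4$, the spherical cap bound [20, Lemma 2.2] gives
$$
\mathbb P\big(\langle u_i,a\rangle\ge\tfrac18\big)\le e^{-d/2048}.
$$
Choose $d=\mathcal O(K)$ so that $J^2e^{-d/2048}\le\frac14$.

Consider a method that makes $J-1$ calls, and regard its output, with $y=0$, as query number $J$. Fix its random seed. In an auxiliary run, answer the $j$-th query using $W^{(j)}$ in place of $W$. If the answers become inconsistent, continue with zero queries.

The $j$-th query of this run depends only on $u_1,\dots,u_{j-1}$. By the union bound, with probability at least $\frac34$, the $j$-th query has $t_i<\frac18$ for all $i\ge j$, simultaneously for all $j$. On this event, Lemma 6(c) and induction on $j$ show that the true run coincides with the auxiliary run. The output then has $t_{\rm root}<\frac18$, so $\|\mathcal G\|\ge\varepsilon/\Lambda$ by Lemma 7.

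Averaging over the seed, we find fixed keys for which this happens with probability at least $\frac34$. By (1), $J\ge c\,\varepsilon^{-2(1-\tau^{B+1})}$. To finish, apply the construction with $\varepsilon$ multiplied by a sufficiently large power of $\ln(1/\varepsilon)$. ∎

## 5. Conclusions

For $q=p+\nu>2$, the degree of uniform concavity does not determine the complexity exponent of a structured saddle point problem. Over all regularizers of degree $q$, no method improves on $\varepsilon^{-2}$ by more than logarithmic factors. For a sum of $B$ powers of norms, joint higher-order derivatives lower the exponent by exactly $2\tau^{B+1}$. One method attains the optimal exponent in all these cases.

The results have three limitations. First, they concern oracle complexity: Step 2 of Algorithm 2 solves a non-convex model problem globally, and we give no bound on its arithmetic cost. Second, the hard feasible sets are products of balls with very different radii, so the lower bounds do not cover unconstrained problems. Third, we have not treated $q\ne p+\nu$ or the sharp dependence on $L/\sigma$.
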